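\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Timely Updating with a Constant Cutoff:\\ Sharp Limits on the Value of Waiting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-source status updating system is considered, in which measurements are generated at will, at no cost, and have independent and identically distributed service times. A scheduler preempts any measurement whose service exceeds a constant {\it cutoff}, and may {\it wait} after each delivery. The largest reduction in average age-of-information (AoI) that waiting can provide, relative to zero-wait with the best constant cutoff, is determined exactly over all service time distributions. It lies between $1.8\%$ and $2\%$, and is attained by a distribution constructed from a differential equation. More generally, if the cutoff must preempt less than a fraction $\delta$ of the measurements, the smallest possible ratio $\rho(\delta)$ of the optimal AoI with waiting to that without it is determined for every $\delta\in(0,1]$, and $\rho(\delta)\sim2\sqrt{\delta}$ as $\delta\to0$. The probability that the AoI exceeds a deadline behaves differently. If its optimal value under zero-wait with an unrestricted constant cutoff is $\nu\in(0,1/e)$, then the largest factor by which waiting can reduce it lies between $\frac12\ln\frac1\nu-\frac12$ and $\frac12\ln\frac1\nu+3$.
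\end{abstract}

\section{Introduction}

We study how much a scheduler can gain by idling when it already has a timeout. A sensor uploads measurements to a server with random computation times, and the results update a monitor. Freshness is measured by the {\it age-of-information} (AoI), the time since the newest delivered measurement was taken \cite{kaul}. The scheduler has two tools: it can abandon a slow computation, and it can pause after a fast one. Each tool alone can reduce the average AoI by an arbitrarily large factor. Our question is how much the second adds to the first.

The benefit of waiting was discovered in \cite{yates,sun} for servers without preemption. Arafa, Yates and Poor \cite{ayp} combine waiting with a constant preemption cutoff. They show that optimal waiting follows a threshold rule, give a necessary and sufficient condition for zero-wait to be optimal at a given cutoff, and compare the two tools numerically for shifted exponential service. Constant cutoffs are known to minimize the expected completion time of a restarted task \cite{lsz} and the average {\it peak} AoI \cite{champati}; waiting is useless for both objectives. Reference \cite{banerjee} shows that zero-wait is optimal in a slotted model where preemption may depend on the monitor's age. Such a rule can imitate a pause by preempting in every slot, which a general constant cutoff cannot do. The recent works \cite{li1,li2} derive optimality equations for joint sampling and preemption with action costs, including tail objectives in \cite{li2}, and evaluate the gains numerically for particular distributions. Threshold preemption under random arrivals is treated in \cite{akar,liyanaarachchi}. To our knowledge, no earlier work determines the value of waiting, over all distributions, once the cutoff is optimized.

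In this paper we determine that value in the model of \cite{ayp}: one source, independent and identically distributed (i.i.d.) service times, free uploads, and a constant cutoff. We prove that {\it no combination of a waiting rule and a constant cutoff lowers the average AoI by $2\%$ or more relative to the best zero-wait cutoff.} We construct the distribution for which the saving is largest, and show that it exceeds $1.8\%$ there. In particular, a plain timeout always comes within about $2\%$ of the optimal non-preemptive waiting policy of \cite{sun}, or beats it. The same proof gives the exact worst case when only a fraction less than $\delta$ of the uploads may be preempted, which connects the setting of \cite{sun} ($\delta\to0$) to that of \cite{ayp} ($\delta=1$). Finally, we show that waiting retains an unbounded advantage for the probability of violating an age deadline. This advantage is logarithmic, and we find it up to an additive constant.

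\section{System Model and Problem Formulation}

Service times are i.i.d.\ copies of a finite random variable $X\geq0$ with $\Pb(X>0)>0$. We write $F(t)=\Pb(X\leq t)$ and $q(t)=1-F(t)$. Atoms and infinite moments are allowed.

A policy consists of a cutoff $\gamma>0$ with $p\triangleq F(\gamma)>0$, and a waiting function $w\geq0$. An upload is delivered if its service time is at most $\gamma$. Otherwise, it is replaced by a fresh one after $\gamma$ time units. We allow $\gamma=\infty$, meaning no preemption. Throughout, we consider policies for which the expectations defining the objective are finite.

An {\it epoch} runs from one delivery to the next. It begins with some age $\overline Y$, after which the scheduler idles for $W=w(\overline Y)$ time units. The server is then busy for
\begin{align}
T=(N-1)\gamma+Y
\end{align}
time units. Here the number of uploads $N$ is geometric with parameter $p$, and $Y$ has the law of $X$ given $X\leq\gamma$. The variables $\overline Y$, $N$ and $Y$ are independent, and $\overline Y\sim Y$. The length of the epoch and the area under its age curve are
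\begin{align}
L=W+T,\qquad Q=\overline YL+\tfrac12L^2,
\end{align}
and the long term average AoI is $\E[Q]/\E[L]$.

Let $\lambda_{zw}(\gamma)$ denote the average AoI when $w\equiv0$, and let $\lambda^*(\gamma)$ denote its minimum over $w$. The fraction of uploads that get preempted is $q(\gamma)$. For a {\it preemption budget} $\delta\in(0,1]$, we call $\gamma$ {\it admissible} if $q(\gamma)<\delta$, and define
\begin{align}
A_{zw}(\delta)&\triangleq\inf_{\gamma:\,q(\gamma)<\delta}\lambda_{zw}(\gamma),\\
A_w(\delta)&\triangleq\inf_{\gamma:\,q(\gamma)<\delta}\lambda^*(\gamma).
\end{align}
The budget $\delta=1$ imposes no restriction. Thus, $A_w(1)$ is the AoI of the scheme proposed in \cite{ayp}, and $A_{zw}(1)$ is that of its optimal cutoff and zero-wait benchmark. Clearly $A_w(\delta)\leq A_{zw}(\delta)<\infty$. Our goal is to find the smallest value of $A_w(\delta)/A_{zw}(\delta)$ over all distributions with $A_{zw}(\delta)>0$.

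\section{Constant Cutoff Policies}

We first express both ages through the three functions
\begin{align}
m(t)&\triangleq\int_0^tq(y)dy,\qquad s(t)\triangleq\int_0^tyq(y)dy,\\
H(t)&\triangleq\int_0^t(t-y)F(y)dy=\int_0^t\left(y-m(y)\right)dy.\label{eq_H}
\end{align}
Note that $H(t)=\frac12\E[((t-X)^+)^2]$, and that $s(t)/m(t)\leq t/2$ because $q$ is nonincreasing. The next lemma restates the solution of \cite{ayp} in these terms. A short proof is included in Appendix~\ref{app_fixed}.

\begin{lemma}\label{lem_fixed}
Fix $\gamma$ and write $m=m(\gamma)$, $s=s(\gamma)$. Then $\E[T]=m/p$,
\begin{align}
\lambda_{zw}(\gamma)=\frac mp+\frac sm,\qquad\lambda^*(\gamma)=\frac mp+\beta,\label{eq_ages}
\end{align}
where $\beta>0$ is the unique solution of
\begin{align}
m\beta+H(\beta)=s.\label{eq_beta}
\end{align}
The waiting function $w(y)=(\beta-y)^+$ is optimal.
\end{lemma}

The saving due to waiting therefore has two expressions:
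\begin{align}
\lambda_{zw}(\gamma)-\lambda^*(\gamma)=\frac sm-\beta=\frac{H(\beta)}m.\label{eq_gain}
\end{align}
By the second one, a large saving requires many short service times. But many short service times make a small cutoff effective without any waiting. The next section identifies the distribution that best balances these two effects.

\section{Extremal Service Time Distribution}

Following the equalizer idea from minimax analysis, we construct a distribution under which all admissible cutoffs have zero-wait AoI equal to $1$. Fix $\delta\in(0,1]$, set
\begin{align}
\Phi(x,u)\triangleq\max\left\{\frac1\delta,\ 1+\frac{x^2}u\right\},
\end{align}
and consider the initial value problem
\begin{align}
U''(x)=-2-\Phi(x,U(x)),\quad U(0)=0,\ U'(0)=1.\label{eq_ode}
\end{align}

Any solution satisfies $U>x/2$ for small $x>0$. We may therefore replace $x^2/u$ near the origin by $x^2/\max\{u,x/2\}$, which extends continuously to $x=0$ and is $4$-Lipschitz in $u$. Hence (\ref{eq_ode}) has a unique solution, which we continue for as long as it is positive. Since $U''\leq-3$, this defines $U$ on an interval $[0,\mu)$ with $\mu\leq2/3$, and $U(\mu^-)=0$. Moreover, $U'(\mu^-)=-\infty$: a bounded $U'$ would give $U(x)=O(\mu-x)$, making the right hand side of (\ref{eq_ode}) non-integrable.

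It follows that
\begin{align}
\tau_\delta(x)\triangleq1-2x-U'(x)=\int_0^x\Phi(y,U(y))dy
\end{align}
increases from $0$ to $\infty$ on $[0,\mu)$. By concavity $U(x)/x$ is decreasing, so $\tau_\delta'$ is nondecreasing, from $1/\delta$ to $\infty$. We can thus define a service time $X_\delta$ through its survival function:
\begin{align}
q_\delta\left(\tau_\delta(x)\right)\triangleq\frac1{\tau_\delta'(x)},\quad0\leq x<\mu.
\end{align}
It has mass $1-\delta$ at zero and a density elsewhere. We mark its associated functions by the subscript $\delta$. A change of variables gives $m_\delta(\tau_\delta(x))=x$ and
\begin{align}
s_\delta(\tau_\delta(x))=\int_0^x\tau_\delta(y)dy=x-x^2-U(x).\label{eq_sdelta}
\end{align}
In particular, $\E[X_\delta]=\mu$ and $s_\delta(\infty)=\mu-\mu^2$.

If $\gamma=\tau_\delta(x)$ is admissible, then $\Phi=1+x^2/U$ at $x$, and hence $p=x^2/(x^2+U)$. Substituting in (\ref{eq_ages}),
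\begin{align}
\lambda_{zw}(\gamma)=\frac{x^2+U}x+\frac{x-x^2-U}x=1.\label{eq_equal}
\end{align}
Likewise $\lambda_{zw}(\infty)=\mu+(1-\mu)=1$. Now let $\beta_\delta$ solve $\mu\beta_\delta+H_\delta(\beta_\delta)=\mu-\mu^2$, and define
\begin{align}
\rho(\delta)\triangleq\mu+\beta_\delta=1-\frac{H_\delta(\beta_\delta)}\mu.\label{eq_rho}
\end{align}
By Lemma~\ref{lem_fixed}, this is the value of $\lambda^*(\infty)$ for $X_\delta$.

The following comparison is the main step. It shows that, among all distributions with $A_{zw}(\delta)\geq1$, the single distribution $X_\delta$ is extremal for both expressions in (\ref{eq_gain}).

\begin{lemma}\label{lem_compare}
Suppose $X$ satisfies $A_{zw}(\delta)\geq1$. Then:
\begin{enumerate}
\item $H(t)\leq H_\delta(t)$ for all $t\geq0$;
\item if $m(\gamma)=\theta\mu$ with $\theta<1$, then $s(\gamma)\leq\theta^2(\mu-\mu^2)$.
\end{enumerate}
\end{lemma}

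\begin{Proof}
We parametrize cutoffs by $x=m(\gamma)$. Let $M=\E[X]$ and let $\omega$ be the essential supremum of $X$; either may be infinite. The map $m:[0,\omega)\to[0,M)$ has a locally Lipschitz inverse $\tau$, with $\tau'=1/q(\tau)$ almost everywhere (a.e.) and $s(\tau(x))=\int_0^x\tau(y)dy$. Put
\begin{align}
u(x)\triangleq x-x^2-s(\tau(x)),
\end{align}
so that $u(0)=0$ and $u'(x)=1-2x-\tau(x)$.

We claim that, wherever $u(x)>0$,
\begin{align}
\frac1{q(\tau(x))}\leq\Phi(x,u(x)).\label{eq_ineq}
\end{align}
This is immediate if $q(\tau(x))\geq\delta$. Otherwise $\tau(x)$ is admissible, and $\lambda_{zw}(\tau(x))\geq1$ reads $x/p\geq x+u/x$. Thus $1-p\geq u/(x^2+u)$, which gives (\ref{eq_ineq}).

Take $0<x_1<\min\{\mu,M\}$ such that $u>0$ on $(0,x_1]$. Both $u/x$ and $U/x$ tend to $1$ at the origin, so $x^2/(uU)$ is bounded on $(0,x_1]$ by some constant $C$. The difference $D=U-u$ satisfies $D'=\tau-\tau_\delta$, $D(0)=D'(0)=0$ and, a.e.,
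\begin{align}
D''\leq\Phi(x,u)-\Phi(x,U)\leq CD^+.\label{eq_D}
\end{align}
Hence $D^+(x)\leq C\int_0^x(x-y)D^+(y)dy$, and Gr\"onwall's inequality gives $D^+=0$ on $[0,x_1]$. By (\ref{eq_D}), $D'\leq0$ there as well. Since $u\geq U$ on every such interval, $u$ cannot have a first zero in $(0,\min\{\mu,M\})$. We conclude that
\begin{align}
\tau(x)\leq\tau_\delta(x),\quad0\leq x<\min\{\mu,M\}.\label{eq_tau}
\end{align}

Suppose $M<\mu$. Then $\omega\leq\tau_\delta(M)<\infty$, and the cutoff $\omega$ is admissible, with $p=1$. By (\ref{eq_tau}) and (\ref{eq_sdelta}), $\lambda_{zw}(\omega)\leq1-U(M)/M<1$, a contradiction. So (\ref{eq_tau}) holds on all of $[0,\mu)$. Inverting it gives $m\geq m_\delta$ everywhere, and part 1 follows from (\ref{eq_H}).

For part 2, note that $\gamma=\tau(\theta\mu)$. Since $\tau_\delta$ is convex and vanishes at $0$,
\begin{align}
s(\gamma)\leq\theta\int_0^\mu\tau_\delta(\theta y)dy\leq\theta^2\int_0^\mu\tau_\delta(y)dy,
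\end{align}
and the last integral equals $\mu-\mu^2$.
\end{Proof}

\section{Value of Waiting for the Average AoI}

We now state the main result.

\begin{theorem}\label{thm_main}
For every $\delta\in(0,1]$ and every service time distribution,
\begin{align}
A_w(\delta)\geq\rho(\delta)A_{zw}(\delta).\label{eq_main}
\end{align}
Equality holds for $X_\delta$, for which $A_{zw}(\delta)=1$ and $A_w(\delta)$ is attained without preemption.
\end{theorem}

\begin{Proof}
If $A_{zw}(\delta)=0$ there is nothing to prove. Otherwise, rescale time so that $A_{zw}(\delta)=1$. By (\ref{eq_rho}),
\begin{align}
g\triangleq1-\rho(\delta)=\frac{H_\delta(\beta_\delta)}\mu=1-\mu-\beta_\delta.\label{eq_g}
\end{align}
Fix an admissible $\gamma$, let $m,s,\beta$ be as in Lemma~\ref{lem_fixed}, and set $\theta=\min\{1,m/\mu\}$. Since $\lambda_{zw}(\gamma)\geq1$, we have $\lambda^*(\gamma)\geq\rho(\delta)$ whenever the saving (\ref{eq_gain}) is at most $g$.

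{\it Case 1: $\beta\leq\theta\beta_\delta$.} As $F_\delta$ is nondecreasing, (\ref{eq_H}) gives $H_\delta(\theta t)\leq\theta^2H_\delta(t)$. By part 1 of Lemma~\ref{lem_compare}, the saving is
\begin{align}
\frac{H(\beta)}m\leq\frac{\theta^2H_\delta(\beta_\delta)}{\theta\mu}=\theta g.
\end{align}

{\it Case 2: $\beta>\theta\beta_\delta$ and $\theta<1$.} By part 2 of Lemma~\ref{lem_compare}, the saving is
\begin{align}
\frac sm-\beta<\theta(1-\mu)-\theta\beta_\delta=\theta g.
\end{align}

{\it Case 3: $\beta>\beta_\delta$ and $\theta=1$.} Here we have directly $\lambda^*(\gamma)\geq m+\beta>\mu+\beta_\delta=\rho(\delta)$.

This proves (\ref{eq_main}). The statement about $X_\delta$ follows from (\ref{eq_equal}) and (\ref{eq_rho}).
\end{Proof}

The next lemma estimates the constant. Its proof, in Appendix~\ref{app_rho}, uses no numerical integration.

\begin{lemma}\label{lem_rho}
We have $0.980<\rho(1)<0.982$. For $\delta<1$, with $\kappa\triangleq\delta+\sqrt\delta/(1+\sqrt\delta)$,
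\begin{align}
\frac{2(1-\delta)}{1+\delta}\kappa\leq\rho(\delta)\leq\frac2{1+2\delta}\kappa.\label{eq_small}
\end{align}
\end{lemma}

The bounds in (\ref{eq_small}) have a relative gap below $2\delta^2$, and they show that $\rho(\delta)\sim2\sqrt\delta$ as $\delta\to0$. For example, $0.556<\rho(0.1)<0.568$ and $0.1978<\rho(0.01)<0.1979$. So waiting can cut the AoI fivefold when fewer than $1\%$ of the uploads may be preempted, and by less than $2\%$ when the cutoff is unrestricted.

\subsection{Comparison with Both Benchmarks}

Let $\delta=1$. Since $\gamma=\infty$ is admissible, Theorem~\ref{thm_main} gives $\lambda^*(\infty)\geq\rho(1)A_{zw}(1)$, with equality for $X_1$. Thus $1-\rho(1)$ is exactly the largest margin by which waiting alone can beat a cutoff alone.

It is also the supremum of the margins by which the joint scheme of \cite{ayp} beats the {\it better} of these two benchmarks. To see this, fix $K>0$ and take the survival function
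\begin{align}
q(t)=\max\left\{q_1(t),\ q_1(K)(1+t)^{-2}\right\}.
\end{align}
Its second moment is infinite, so the AoI without preemption is infinite. It agrees with $q_1$ on $[0,K]$, so $\lambda_{zw}(\gamma)=1$ for $\gamma\leq K$. For $\gamma>K$, monotonicity of $m$ and $s/m$ gives $\lambda_{zw}(\gamma)\geq m_1(K)+s_1(K)/m_1(K)$. As $K\to\infty$, this bound tends to $1$, while $\lambda^*(K)\to\rho(1)$.

\subsection{Shifted Exponential}

Let $X-c$ be exponential with mean $1$, where $c\geq0$. Reference \cite{ayp} reports that a cutoff alone beats waiting alone for $c\lessapprox0.25$. The next lemma, proved in Appendix~\ref{app_exp}, shows that this ordering never reverses.

\begin{lemma}\label{lem_exp}
For shifted exponential service times, $A_{zw}(1)<\lambda^*(\infty)$ for every $c\geq0$.
\end{lemma}

\section{Value of Waiting for the Violation Probability}

We now fix a deadline $d>0$ and leave the cutoff unrestricted. The long term fraction of time during which the AoI exceeds $d$ is
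\begin{align}
V(\gamma,w)=\frac{\E\left[(\overline Y+W+T-d)^+-(\overline Y-d)^+\right]}{\E[W]+\E[T]}.\label{eq_V}
\end{align}
Let $V_{zw}\triangleq\inf_\gamma V(\gamma,0)$ and $V_w\triangleq\inf_{\gamma,w}V(\gamma,w)$. The next lemma collects what we need about zero-wait policies. The proof is in Appendix~\ref{app_tail}.

\begin{lemma}\label{lem_tail}
For every finite cutoff $\gamma$,
\begin{align}
V(\gamma,0)=\frac1{m(\gamma)}\int_0^\gamma q(a)\Pb(T>d-a)da.\label{eq_Vzw}
\end{align}
If $V_{zw}=\nu>0$, then under every cutoff
\begin{align}
\Pb\left(T>\frac d2\right)\geq\nu,\qquad\E[T]\geq\frac d{\ln(1/\nu)+4}.\label{eq_Tbounds}
\end{align}
\end{lemma}

\begin{theorem}\label{thm_tail}
For every distribution and deadline with $V_{zw}=\nu>0$,
\begin{align}
V_w\geq\frac\nu{\frac12\ln\frac1\nu+3}.\label{eq_tail_lb}
\end{align}
Conversely, for every $\nu\in(0,1/e)$ there are a distribution and a deadline with $V_{zw}=\nu$ and
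\begin{align}
V_w\leq\frac\nu{\frac12\ln\frac1\nu-\frac12}.\label{eq_tail_ub}
\end{align}
\end{theorem}

\begin{Proof}
Fix $\gamma$ and $w$, and let $B=\E[(W-d/2)^+]$. The numerator in (\ref{eq_V}) equals
\begin{align}
\E[T]V(\gamma,0)+\E\left[\int_{\overline Y}^{\overline Y+W}\Pb(T>d-a)da\right].
\end{align}
By (\ref{eq_Tbounds}), the integrand is at least $\nu$ for $a\geq d/2$. The numerator is therefore at least $\nu(\E[T]+B)$, while the denominator is at most $\E[T]+B+d/2$. Hence
\begin{align}
V(\gamma,w)\geq\frac\nu{1+d/(2\E[T])},
\end{align}
and the second bound in (\ref{eq_Tbounds}) gives (\ref{eq_tail_lb}).

For the converse, let $d=\ln(1/\nu)>1$, $h=(d+1)/2$ and $X=\min\{\xi,h\}$, where $\xi$ is exponential with mean $1$. If $\gamma<h$, then $T$ is exponential with mean $1$ by memorylessness, and (\ref{eq_Vzw}) gives $e^{-d}\leq V(\gamma,0)\leq e^{\gamma-d}$. If $\gamma\geq h$, then $T\sim X$ and
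\begin{align}
V(\gamma,0)=\frac1{\E[X]}\int_{h-1}^he^{-a}e^{-(d-a)}da=\frac{e^{-d}}{\E[X]}.
\end{align}
Since $\E[X]<1$, we get $V_{zw}=e^{-d}=\nu$.

Now take $\gamma=h$ and $w(y)=(h-1-y)^+$. In an epoch with a positive wait, the age never exceeds $2h-1=d$. The numerator in (\ref{eq_V}) thus keeps its zero-wait value $e^{-d}$. The denominator becomes $\E[\max\{X,h-1\}]\geq(d-1)/2$, which proves (\ref{eq_tail_ub}).
\end{Proof}

\section{Conclusion}

The value of waiting has been determined for constant cutoff policies with i.i.d.\ service times and free uploads. For the average AoI, waiting saves less than $2\%$ once the cutoff is optimized, and the exact worst case has been found under every preemption budget. Large savings remain possible when preemptions must be rare, or when the objective is a small deadline violation probability. These results do not cover age-dependent cutoffs, sampling costs or correlated service times.

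\appendix

\subsection{Proof of Lemma~\ref{lem_fixed}}\label{app_fixed}

Write $q=1-p$ and $\ell=\E[T]$. Terms containing $q$ are read as $0$ when $\gamma=\infty$. We have $m=q\gamma+p\E[Y]$ and $2s=q\gamma^2+p\E[Y^2]$. Using $\E[N-1]=q/p$ and $\E[(N-1)^2]=q/p+2q^2/p^2$, we obtain
\begin{align}
\ell=\frac mp,\qquad\ell\,\E[Y]+\frac12\E[T^2]=\ell^2+\frac sp.
\end{align}
Since $T$ is independent of $(\overline Y,W)$, for any $b$,
\begin{align}
\E[Q-(\ell+b)L]=\E\left[(\overline Y-b)W+\frac{W^2}2\right]+\frac{s-bm}p.
\end{align}
For $W=0$ this vanishes at $b=s/m$, which gives $\lambda_{zw}(\gamma)$.

In general, the quantity in brackets on the right is at least $-\frac12((b-\overline Y)^+)^2$, with equality at $W=(b-\overline Y)^+$. For $0\leq b\leq\gamma$, the minimum of the right hand side is therefore $(s-bm-H(b))/p$. The left hand side of (\ref{eq_beta}) increases strictly from $0$, so its root is unique and satisfies $\beta\leq s/m\leq\gamma/2$. The minimum vanishes at $b=\beta$, and hence $\lambda^*(\gamma)=\ell+\beta$.

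\subsection{Proof of Lemma~\ref{lem_rho}}\label{app_rho}

{\it 1) The case $\delta<1$.} For the upper bound we use a zero-or-long service time, of the kind that motivates waiting in \cite{sun}. Let $X=1$ with probability $\delta$ and $X=0$ otherwise. Only cutoffs $\gamma\geq1$ are admissible, so $A_{zw}(\delta)=\delta+\frac12$. Equation (\ref{eq_beta}) becomes $\beta^2=\delta(1-\beta)^2$ with $\beta\leq\frac12$, so $A_w(\delta)=\kappa$. Theorem~\ref{thm_main} now gives the upper bound.

For the lower bound, let $t_0=2(1-\delta)/(1+\delta)$. Direct substitution shows that $U(x)=x-(1+\frac1{2\delta})x^2$ on $[0,\delta t_0]$, with $\Phi=1/\delta$. Thus $q_\delta=\delta$ on $[0,t_0]$, and $\mu\geq\delta t_0$. The equation defining $\beta_\delta$ can be rearranged as
\begin{align}
\beta_\delta^2=\E\left[((X_\delta-\beta_\delta)^+)^2\right].
\end{align}
This gives $\beta_\delta\geq\sqrt\delta(t_0-\beta_\delta)$, and so $\mu+\beta_\delta\geq t_0\kappa$.

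{\it 2) A series for $\delta=1$.} By (\ref{eq_ode}), $v(x)=U(x)/x$ satisfies
\begin{align}
v(x)=1-\frac32x-x^2\int_0^1\frac{y(1-y)}{v(xy)}dy.\label{eq_v}
\end{align}
The formal solution $v=1-\sum_{k\geq1}\alpha_kx^k$, with $1/v=\sum_{n\geq0}b_nx^n$, has $\alpha_1=\frac32$, $b_0=1$ and
\begin{align}
\alpha_k=\frac{b_{k-2}}{k(k+1)}\ \ (k\geq2),\quad b_n=\sum_{k=1}^n\alpha_kb_{n-k}.\label{eq_rec}
\end{align}
All coefficients are positive, and $(\alpha_2,\alpha_3,\alpha_4)=(\frac16,\frac18,\frac{29}{240})$.

To justify the series, iterate the right hand side of (\ref{eq_v}) from $v_0\equiv1$. This map preserves order, so the iterates satisfy $v_n\geq v>0$ on $[0,\mu)$. By induction, $1-v_n$ is a power series with nonnegative coefficients that converges on $[0,\mu)$ and begins with $\sum_{k\leq n}\alpha_kx^k$. Hence $\sum_k\alpha_kx^k\leq1-v(x)<1$ there. The series therefore yields a solution of (\ref{eq_ode}), and it represents $v$ by uniqueness. Letting $x\uparrow\mu$ gives $\sum_k\alpha_k\mu^k=1$. The first four terms already show that $\mu<0.6$.

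Let $r_j=1-\sum_{k\leq j}\alpha_k\mu^k\geq0$. Induction in (\ref{eq_rec}) gives $b_n\mu^n\leq1$, and hence $r_j\leq\mu^2/(j+1)$ for $j\geq1$. With $R(y)=\sum_{j\geq0}r_jy^j$, we have $v(\mu y)=(1-y)R(y)$. Letting $x\uparrow\mu$ in (\ref{eq_v}) then gives
\begin{align}
\frac{r_1}{\mu^2}=\int_0^1\frac y{R(y)}dy.\label{eq_R}
\end{align}

{\it 3) Bounds on $\mu$.} Suppose $\mu\leq0.571$. Then the left hand side of (\ref{eq_R}) exceeds $0.44$. Also $R\geq1+P$, where $P(y)=0.143y+0.089y^2+0.065y^3\leq0.3$. So the right hand side is at most
\begin{align}
\frac12-\frac1{1.3}\int_0^1yP(y)dy<0.437,
\end{align}
a contradiction.

Suppose $\mu\geq0.58$. Then the left hand side of (\ref{eq_R}) is below $0.387$. Also $r_1\leq0.13$, $r_2\leq0.074$ and $r_3\leq0.05$, so that $\int_0^1yR(y)dy=\sum_jr_j/(j+2)$ is at most
\begin{align}
\frac12+\frac{0.13}3+\frac{0.074}4+\frac{0.05}5+\frac{0.6^2}5<0.644.
\end{align}
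By the Cauchy--Schwarz inequality, the right hand side of (\ref{eq_R}) exceeds $0.25/0.644>0.388$, again a contradiction. Therefore $0.571<\mu<0.58$.

{\it 4) Bounds on $H_1$.} We drop the subscript $1$ from $F,m,s,H$, and take $0<t\leq\frac12$. By (\ref{eq_equal}),
\begin{align}
\frac{m(t)}{F(t)}=1-\frac{s(t)}{m(t)}\geq1-\frac t2.\label{eq_mF}
\end{align}
The function $G(t)=t-t^2/2-m(t)$ thus satisfies $G(0)=0$ and $G'=F-t\leq-G/(1-t/2)$. Hence $G\leq0$, that is, $m(t)\geq t-t^2/2$. Next,
\begin{align}
\frac t2m(t)-s(t)=\int_0^t\left(y-\frac t2\right)F(y)dy\leq\frac{t^2}8F(t).
\end{align}
Since $F/m\leq4/3$ by (\ref{eq_mF}), it follows that $m/F\leq1-t/2+t^2/6$. Combining this with the bound on $m$ gives $F(t)\geq t-2t^3/9$. The two forms of (\ref{eq_H}) now yield
\begin{align}
\frac{t^3}6-\frac{t^5}{90}\leq H(t)\leq\frac{t^3}6.
\end{align}

{\it 5) Bounds on $g=1-\rho(1)$.} We use both expressions in (\ref{eq_g}). If $g\geq0.02$, then $\beta_1<0.409$, and so $g<0.409^3/(6\times0.571)<0.02$. If $g\leq0.018$, then $\beta_1>0.402$, and so $g>H(0.402)/0.58>0.0184$. Both are contradictions, which proves $0.018<g<0.02$.

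\subsection{Proof of Lemma~\ref{lem_exp}}\label{app_exp}

Let $M=1+c$ and $\eta=1-\frac M2+\frac1{2M}\leq1$, so that $s(\infty)/M=c+\eta$. At $\gamma=\infty$ we have $\beta\leq c+\eta$. Since $F(t)\leq(t-c)^+$, (\ref{eq_gain}) gives
\begin{align}
\lambda_{zw}(\infty)-\lambda^*(\infty)\leq\frac{(\eta^+)^3}{6M}.\label{eq_wgain}
\end{align}
For $\gamma=c+t$ and $q=e^{-t}$, we have $m(\gamma)=M-q$ and $s(\gamma)=s(\infty)-(1+\gamma)q$. Therefore,
\begin{align}
\lambda_{zw}(\infty)-\lambda_{zw}(\gamma)=q\left(\frac{1+t-\eta}{M-q}-\frac c{1-q}\right).\label{eq_cgain}
\end{align}

If $c\geq\sqrt2$, then $\eta\leq0$, and (\ref{eq_cgain}) is positive for large $t$. If $c<\sqrt2$, take $t=\ln16$. Then (\ref{eq_cgain}) exceeds the bound in (\ref{eq_wgain}) provided that
\begin{align}
1+\ln16>\eta+\frac83\eta^3+\frac{16}{15}c(1+c).
\end{align}
On $[0,\sqrt2]$, $\eta$ is nonnegative and convex in $c$, so the right hand side is convex. Its endpoint values, $\frac{11}3$ and $\frac{16}{15}(2+\sqrt2)$, are both below $3.7<1+\ln16$.

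\subsection{Proof of Lemma~\ref{lem_tail}}\label{app_tail}

Let $\varphi(a)=\E[(a+T-d)^+]$, whose derivative is $\Pb(T>d-a)$ a.e. Conditioning on whether the first upload is delivered gives
\begin{align}
\varphi(0)&=p\E[(Y-d)^+]+(1-p)\varphi(\gamma),\\
\E[\varphi(\min\{X,\gamma\})]&=p\E[\varphi(Y)]+(1-p)\varphi(\gamma).
\end{align}
Subtract the first line from the second. The left hand side becomes the integral in (\ref{eq_Vzw}). The right hand side becomes $p\E[T]V(\gamma,0)=m(\gamma)V(\gamma,0)$. This proves (\ref{eq_Vzw}), and in particular
\begin{align}
\nu\leq V(\gamma,0)\leq\Pb(T>d-\gamma).\label{eq_shift}
\end{align}
Since $\Pb(T>k\gamma)\leq q(\gamma)^k$ for integers $k\geq1$, applying (\ref{eq_shift}) with cutoff $t$ gives
\begin{align}
\nu\leq q(t)^{\lfloor d/t\rfloor-1},\quad0<t\leq d/2.\label{eq_q}
\end{align}
If $q(t)=1$, then $t$ is not a valid cutoff, but (\ref{eq_q}) holds trivially.

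For $\gamma\leq d/2$, the first bound in (\ref{eq_Tbounds}) follows from (\ref{eq_shift}). For $\gamma>d/2$, we have $\Pb(T>d/2)\geq q(d/2)\geq\nu$ by (\ref{eq_q}).

For the second bound, put $\Lambda=\ln(1/\nu)$. By (\ref{eq_q}), $q\geq\hat q$, where
\begin{align}
\hat q(t)=\begin{cases}\exp\left(-\frac{\Lambda t}{d-2t}\right),&0\leq t<d/2,\\0,&t\geq d/2.\end{cases}
\end{align}
This is the survival function of $\hat X=d\xi/(\Lambda+2\xi)$, with $\xi$ exponential of mean $1$. It satisfies $\hat q(t+t')\leq\hat q(t)\hat q(t')$. Splitting the integral of $\hat q$ at $\gamma$ therefore gives
\begin{align}
\E[\hat X]\leq m(\gamma)+q(\gamma)\E[\hat X],
\end{align}
that is, $\E[T]=m(\gamma)/p\geq\E[\hat X]$. Finally, by the Cauchy--Schwarz inequality,
\begin{align}
\E[\hat X]\geq\frac{d\,(\E[\xi])^2}{\E[\xi(\Lambda+2\xi)]}=\frac d{\Lambda+4}.
\end{align}

\begin{thebibliography}{11}

\bibitem{kaul}
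S.~Kaul, R.~D. Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in {\it Proc. IEEE INFOCOM}, 2012.

\bibitem{yates}
R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in {\it Proc. IEEE ISIT}, 2015.

\bibitem{sun}
Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' {\it IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp.~7492--7508, 2017.

\bibitem{ayp}
A.~Arafa, R.~D. Yates, and H.~V. Poor, ``Timely cloud computing: Preemption and waiting,'' in {\it Proc. Allerton}, 2019. arXiv:1907.05408.

\bibitem{lsz}
M.~Luby, A.~Sinclair, and D.~Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' {\it Inf. Process. Lett.}, vol.~47, no.~4, pp.~173--180, 1993.

\bibitem{champati}
J.~P. Champati, R.~R. Avula, T.~J. Oechtering, and J.~Gross, ``On the minimum achievable age of information for general service-time distributions,'' arXiv:2001.06831, 2020.

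\bibitem{banerjee}
S.~Banerjee and S.~Ulukus, ``When to preempt in a status update system?'' in {\it Proc. IEEE ISIT}, 2024. arXiv:2402.00845.

\bibitem{li1}
A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Taming the heavy tail: Age-optimal preemption,'' arXiv:2601.16624, 2026.

\bibitem{li2}
A.~Li, Y.~\.{I}nce, and E.~Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.

\bibitem{akar}
N.~Akar, M.~Moltafet, S.~Ulukus, M.~Codreanu, and R.~D. Yates, ``Squeezing the most out of preemption for AoI minimization: Single-source case,'' arXiv:2607.19216, 2026.

\bibitem{liyanaarachchi}
S.~Liyanaarachchi, S.~Ulukus, and N.~Akar, ``Preemption revisited: Multi-threshold preemption policies for AoI minimization,'' arXiv:2605.16225, 2026.

\end{thebibliography}

\end{document}
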